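\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bfu}{\mathbf u}
\newcommand{\bfs}{\mathbf s}
\newcommand{\bfU}{\mathbf U}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stp}{\stackrel{\P}{\to}}
\newcommand{\std}{\stackrel{d}{\to}}
\newcommand{\Tn}{T_{n,\beta}}
\newcommand{\Rn}{R_{n,\beta}}

\begin{document}
\title[Distance covariance for random fields: short proofs]
{Distance covariance for random fields:\\ short proofs of the limit theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give short proofs of the three main theorems of Matsui, Mikosch, Roozegar
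and Tafakori on the sample distance covariance and correlation of independent
random fields. For fields observed at random locations it is enough to compute
one expectation and to test a matrix against one vector. For fields observed on
a lattice, or averaged over lattice cells, the same computation controls the
discretization error at the scale of the weak limit. We need fewer moments than
the original theorems, and the number of locations may grow arbitrarily slowly.

\smallskip\noindent
Keywords: Distance covariance, random field, discretization, independence test
\end{abstract}
\subjclass[2020]{Primary 62E20; Secondary 62G20, 60F05, 60G60}
\maketitle

\section{Introduction to the model}

\subsection{Distance covariance and review of the literature}
Fix $\beta\in(0,2)$. Given points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in a
Euclidean or Hilbert space, put $a^x_{kl}=\|x_k-x_l\|^\beta$ and
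$a^y_{kl}=\|y_k-y_l\|^\beta$. Their {\em sample distance covariance} and
{\em sample distance correlation} are
\begin{align}
\Tn(x,y)&=\frac1{n^2}\sum_{k,l}a^x_{kl}a^y_{kl}
+\frac1{n^4}\sum_{k,l}a^x_{kl}\sum_{k,l}a^y_{kl}
-\frac2{n^3}\sum_{k,l,m}a^x_{kl}a^y_{km},\label{eq:T}\\
\Rn(x,y)&=\frac{\Tn(x,y)}{\sqrt{\Tn(x,x)\,\Tn(y,y)}},\notag
\end{align}
where $\Rn=0$ if the denominator vanishes. Feuerverger \cite{F} and Sz\'ekely
et al.\ \cite{SRB} introduced distance covariance for testing independence.
Lyons \cite{L} extended it to metric spaces, and Sejdinovic et al.\ \cite{SSGF}
identified it with the Hilbert--Schmidt independence criterion. For completely
observed data, moments of order $\beta$ suffice for consistency (Janson
\cite{J}) and for the weak convergence of $n\Tn$ under independence (see
\cite{SRB} and Edelmann \cite[Theorem~2.1]{E}).

Dehling et al.\ \cite{DMMST} treated processes on $[0,1]$ which are observed
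at finitely many points. Matsui et al.\ \cite{MMRT} treated random fields under
three sampling schemes, with one main theorem for each: Theorems~2.6, 3.6 and
4.2 of that paper. Our aim is a simpler proof of all three.

\subsection{Discretized random fields}\label{subsec:model}
Let $B\subset\R^d$ be a bounded Borel set of positive volume. We write $d\bfu$
for Lebesgue measure on $B$ normalized to mass one, and $\|\cdot\|_2$ for the
corresponding $L^2$-norm. Throughout, $X,Y$ are {\em independent} jointly
measurable real random fields on $B$ with square-integrable paths,
$(X_k,Y_k)$, $k\ge1$, are iid copies of $(X,Y)$, and $p=p_n\to\infty$ as
$n\to\infty$. The locations $\bfU_1,\bfU_2,\dots$ are iid uniform on $B$, and
$N_p$ is a counting variable with $N_p\to\infty$ a.s. The {\em design}
$((\bfU_i),(N_p))$ is independent of the fields. A function or field $Z$ on $B$
is discretized in one of the following ways.
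\begin{enumerate}
\item[(i)] {\em Random locations.} One observes $Z$ at the points of
$N^{(p)}=\sum_{i\le N_p}\varepsilon_{\bfU_i}$ and sets
\[
Z^{(p)}=N_p^{-1/2}\big(Z(\bfU_1),\dots,Z(\bfU_{N_p})\big),
\]
with $Z^{(p)}=0$ if $N_p=0$. Distances are taken in the Euclidean norm
$|\cdot|$; they agree with those in \cite[(1.13)]{MMRT}.
\item[(ii)] {\em Lattice.} The set $B=[0,1]^d$ is divided into $p=q^d$
congruent cubes, and $Z^{(p)}\in L^2(B)$ equals on each cube the value of $Z$
at its upper corner.
\item[(iii)] {\em Grouped locations.} For an integer $p\ge2$, the set
$B=[0,1]^d$ is divided into $\tilde p=[p/\log p]$ cells of equal volume whose
maximal diameter tends to zero. On each cell, $Z^{(p)}\in L^2(B)$ is the average
of the values $Z(\bfU_i)$, $i\le p$, observed in that cell, and zero if there
are none.
\end{enumerate}

We assume that neither $X$ nor $Y$ is a.s.\ equal to a fixed element of
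$L^2(B)$. Nothing is lost by this. If $X$ were, then $X_1(\bfu)=X_2(\bfu)$
a.s.\ for almost every $\bfu$, and for every $\bfu$ if $X$ is stochastically
continuous on $[0,1]^d$. Both statistics would then vanish a.s.\ in each of the
theorems below.

\subsection{The approach}
The proofs in \cite{DMMST,MMRT} compare each of the three terms in
\eqref{eq:T} with its counterpart for complete paths, and then apply limit
theory for $V$-statistics of order four. The comparison splits into cases
according to $\beta$ and the available moments, and has to be repeated for the
denominator of $\Rn$. It also loses the cancellation which makes $\Tn$ of order
$1/n$. This is the source of the growth conditions on $p_n$.

We keep this cancellation and use no theory of $U$- or $V$-statistics. In case
(i) no comparison is needed at all. The numerator is non-negative with an
explicit mean of order $1/n$, and two separated clusters of sample points keep
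the denominator away from zero. In cases (ii) and (iii) we write $\Tn$ as the
squared norm of a bilinear expression and apply the formula for the mean to the
discretization error itself.

Several ingredients are borrowed. Non-negativity and the formula for the mean
go back to \cite[Theorem~1 and the proof of Theorem~5]{SRB}; their matrix
setting is standard, see e.g.\ \cite{E}. The embedding in
Section~\ref{sec:proof2} is due to Schoenberg \cite{S}, and the resulting
covariance representation of $\Tn$ comes from \cite{L,SSGF}. Combining such a
representation with the central limit theorem in Hilbert space is a familiar
method; see e.g.\ Tan et al.\ \cite{TLX}. Approximation in $\beta$th mean was
used for the population distance covariance in \cite[Lemma~3.4]{J}. What we add
are the cluster argument and the bilinear treatment of the discretization error.
All facts about distance covariance that we use are proved below.

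\subsection{Organization of the paper}
Sections~\ref{sec:random}, \ref{sec:lattice} and \ref{sec:grouped} deal with
the schemes (i), (ii) and (iii). They rest on two propositions, which are proved
in Sections~\ref{sec:proof1} and \ref{sec:proof2}. For random locations only
Sections~\ref{sec:random} and \ref{sec:proof1} are needed. We do not discuss the
bootstrap of \cite[Section~5]{MMRT}.

\section{Fields observed at random locations}\label{sec:random}

\subsection{Technical conditions}
We need one moment assumption.

\medskip\noindent
{\bf Condition (M).} Each field $Z\in\{X,Y\}$ satisfies one of the following.
\begin{enumerate}
\item[(M1)] $\int_B\E[Z^2(\bfu)]\,d\bfu<\infty$.
\item[(M2)] There is a random variable $S\ge0$ such that $\E[S^\beta]<\infty$
and $|Z(\bfu)|\le S$ a.s.\ for each $\bfu\in B$.
\end{enumerate}
Both parts of \cite[Theorem~2.6]{MMRT} assume condition (1a) or (1b) of that
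paper. The first gives (M1), and the second gives (M2) with $S=\sup_B|Z|$.

The next result concerns a fixed sample size, and the dimension does not enter.

\begin{proposition}\label{prop:finite}
Let $x_1,\dots,x_n$ and $y_1,\dots,y_n$ be points in a Euclidean space.
\begin{enumerate}
\item[\rm 1.] We have $\Tn(x,y)\ge0$ and $0\le\Rn(x,y)\le1$.
\item[\rm 2.] If $(x_k)$ and $(y_k)$ are independent iid samples with finite
$\beta$th moments, then
\[
\E[\Tn(x,y)]=\frac{n-1}{n^2}\,\E[|x_1-x_2|^\beta]\,\E[|y_1-y_2|^\beta].
\]
\item[\rm 3.] Let $r>0$ and let $I,J\subset\{1,\dots,n\}$ be disjoint and
non-empty. Suppose that $|x_k-x_l|\le2r$ if $k,l\in I$ or $k,l\in J$, and that
$|x_k-x_l|\ge3r$ if $k\in I$, $l\in J$. Then
\[
\sqrt{\Tn(x,x)}\ge(3^\beta-2^\beta)\,r^\beta\,\frac{\#I\wedge\#J}{n}.
\]
\end{enumerate}
\end{proposition}
See Section~\ref{sec:proof1} for the proof.

\subsection{Main result}
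The following theorem contains \cite[Theorem~2.6]{MMRT}. It adds a rate, and it
does without the further moment conditions (2a), (2b) and the continuity and
Riemann integrability assumed there.

\begin{theorem}\label{thm:random}
Consider scheme {\rm(i)} and assume {\rm(M)}. For almost every design, the
statistics $\Tn(X^{(p)},Y^{(p)})$ and $\Rn(X^{(p)},Y^{(p)})$ are non-negative
and satisfy
\[
\E\big[\Tn(X^{(p)},Y^{(p)})\mid N^{(p)}\big]=O(1/n),\qquad
\E\big[\Rn(X^{(p)},Y^{(p)})\mid N^{(p)}\big]=O(1/n).
\]
In particular, for almost every design and all $\varepsilon>0$,
\[
\P\big(|\Tn(X^{(p)},Y^{(p)})|>\varepsilon\mid N^{(p)}\big)\to0,\qquad
\P\big(|\Rn(X^{(p)},Y^{(p)})|>\varepsilon\mid N^{(p)}\big)\to0.
\]
\end{theorem}

\begin{proof}
By independence, conditioning on $N^{(p)}$ amounts to fixing the design and
integrating over the fields. We write $\P_0$ and $\E_0$ for this integration.

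\smallskip\noindent
{\bf 1.} {\em The covariance.} Under (M2) we have
$\E_0[|X^{(p)}|^\beta]\le\E[S^\beta]$. Under (M1) the function
$g(\bfu)=\E[X^2(\bfu)]$ is integrable, and Jensen's inequality gives
\[
\E_0[|X^{(p)}|^\beta]\le\Big(\frac1{N_p}\sum_{i\le N_p}g(\bfU_i)\Big)^{\beta/2}.
\]
By the strong law of large numbers this is bounded in $n$ for almost every
design. The same holds for $Y$. Now Proposition~\ref{prop:finite}(2) yields
$\E_0[\Tn(X^{(p)},Y^{(p)})]=O(1/n)$.

\smallskip\noindent
{\bf 2.} {\em The correlation.} The support of the law of $X$ in the separable
space $L^2(B)$ contains two distinct points, represented by Borel functions
$f_1,f_2$. Put $r=\|f_1-f_2\|_2/6$ and choose $\theta>0$ such that
$\P(\|X-f_j\|_2<r)>2\theta$ for $j=1,2$.

For each fixed square-integrable Borel function $f$, the strong law gives
$|f^{(p)}|\to\|f\|_2$ for almost every design. Apply this to $f_1-f_2$ and to
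the paths of $X-f_j$. By Fubini's theorem, almost every design satisfies
\[
|f_1^{(p)}-f_2^{(p)}|\to6r,\qquad
|X^{(p)}-f_j^{(p)}|\to\|X-f_j\|_2\quad\P_0\text{-a.s.},\quad j=1,2.
\]
Fix such a design. For large $n$ we have $|f_1^{(p)}-f_2^{(p)}|>5r$ and, by
Fatou's lemma, $\P_0(|X^{(p)}-f_j^{(p)}|<r)>2\theta$. The sets
\[
I_j=\{k\le n:|X_k^{(p)}-f_j^{(p)}|<r\},\qquad j=1,2,
\]
then meet the distance requirements of Proposition~\ref{prop:finite}(3). Their
sizes are binomial, so Chebyshev's inequality gives
$\P_0(\#I_j\le\theta n)\le1/(4\theta^2n)$. Hence, outside an event of
$\P_0$-probability $O(1/n)$,
\[
\sqrt{\Tn(X^{(p)},X^{(p)})}\ge\kappa_X:=(3^\beta-2^\beta)\,r^\beta\theta>0,
\]
and likewise for $Y$ with a constant $\kappa_Y>0$. Since $\Tn\ge0$ and
$\Rn\le1$,
\[
\E_0[\Rn(X^{(p)},Y^{(p)})]
\le\frac{\E_0[\Tn(X^{(p)},Y^{(p)})]}{\kappa_X\kappa_Y}+O(1/n)=O(1/n).
\]
The last claim of the theorem follows from Markov's inequality.
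\end{proof}

\section{Fields observed on a lattice}\label{sec:lattice}

\subsection{Technical conditions}
From now on $B=[0,1]^d$.

\medskip\noindent
{\bf Condition (C).} Each field $Z\in\{X,Y\}$ satisfies one of the following.
\begin{enumerate}
\item[(C1)] $Z$ has finite second moments and is continuous in mean square.
\item[(C2)] $Z$ is stochastically continuous and satisfies (M2).
\end{enumerate}
The hypotheses of every part of \cite[Theorems~3.6 and 4.2]{MMRT} imply (C).
Indeed, the fields there are stochastically continuous and satisfy condition
(A1) or (B1) of that paper. In the first case they are centered, have finite
second moments, and
${\rm var}(Z(\bfu)-Z(\bfs))\le c\,|\bfu-\bfs|^\gamma$ for some $c,\gamma>0$.
This gives (C1). In the second case $S=\sup_{(0,1]^d}|Z|$ has a finite $\beta$th
moment. Stochastic continuity extends the a.s.\ bound $|Z(\bfu)|\le S$ to every
$\bfu\in B$, which gives (C2).

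We treat (ii) and (iii) together. For each $p$, take a finite Borel partition of
$B$ into cells of diameter at most $\delta_p$, and finitely many non-random
locations. The {\em cell average} $Z^{(p)}$ equals on each cell the mean of $Z$
over the locations in that cell. It is zero on the cells without a location,
whose total volume we denote by $v_p$.

\begin{proposition}\label{prop:cells}
Assume {\rm(C)}, and let $X^{(p)},Y^{(p)}$ be cell averages with $\delta_p\to0$
and $v_p\to0$. There are numbers $\lambda_i\ge0$ and $\tau_X,\tau_Y>0$,
depending only on $\beta$ and the laws of $X,Y$, with the following properties.
\begin{enumerate}
\item[\rm 1.] We have
$\sum_i\lambda_i=\E[\|X_1-X_2\|_2^\beta]\,\E[\|Y_1-Y_2\|_2^\beta]<\infty$ and,
for iid standard normal variables $(\zeta_i)$,
\[
n\,\Tn(X^{(p)},Y^{(p)})\std Q:=\sum_{i\ge1}\lambda_i\zeta_i^2 .
\]
\item[\rm 2.] We have $\Tn(X^{(p)},X^{(p)})\stp\tau_X$ and
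$\Tn(Y^{(p)},Y^{(p)})\stp\tau_Y$.
\end{enumerate}
\end{proposition}
See Section~\ref{sec:proof2} for the proof. A summable sequence is square
summable, and $Q=\sum_i\lambda_i(\zeta_i^2-1)+\sum_i\lambda_i$. Thus the limit
has the form stated in \cite{MMRT}.

\subsection{Main result for the lattice}
The next theorem contains the four statements of \cite[Theorem~3.6]{MMRT}.

\begin{theorem}\label{thm:lattice}
Consider scheme {\rm(ii)} and assume {\rm(C)}. For every sequence
$p=p_n\to\infty$,
\begin{equation}\label{eq:limits}
n\,\Tn(X^{(p)},Y^{(p)})\std Q,\qquad
n\,\Rn(X^{(p)},Y^{(p)})\std\frac{Q}{\sqrt{\tau_X\tau_Y}}.
\end{equation}
In particular, $\Tn(X^{(p)},Y^{(p)})\stp0$ and $\Rn(X^{(p)},Y^{(p)})\stp0$.
\end{theorem}

\begin{proof}
Scheme (ii) is a cell average with one location in each half-open cube, so
$\delta_p=\sqrt d\,p^{-1/d}$ and $v_p=0$. Apply Proposition~\ref{prop:cells} and
Slutsky's lemma.
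\end{proof}

\begin{example}
Let $X,Y$ be Brownian sheets on $[0,1]^2$ and $\beta=1$. The growth condition
(A3) in \cite{MMRT} asks for $p_n/n^4\to\infty$. Since (C1) holds,
$p_n\to\infty$ is already sufficient for \eqref{eq:limits}.
\end{example}

\section{Fields observed at random locations and averaged over cells}
\label{sec:grouped}

No new condition is needed to obtain the four statements of
\cite[Theorem~4.2]{MMRT}.

\begin{theorem}\label{thm:grouped}
Under {\rm(C)}, the conclusions of Theorem~\ref{thm:lattice} also hold for
scheme {\rm(iii)}.
\end{theorem}

\begin{proof}
For $j=1,2$, the probability that $j$ given cells are all empty is
$(1-j/\tilde p)^p\le e^{-jp/\tilde p}\le p^{-j}$. Therefore
$\E[v_p^2]\le(p\tilde p)^{-1}+p^{-2}$. This is summable over the integers
$p\ge2$, so $v_p\to0$ a.s. By Proposition~\ref{prop:cells} and Slutsky's lemma,
\eqref{eq:limits} holds conditionally on almost every sequence $(\bfU_i)$. The
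limit laws do not depend on $(\bfU_i)$, so bounded convergence removes the
conditioning.
\end{proof}

\section{Proof of Proposition~\ref{prop:finite}}\label{sec:proof1}

Let $\one=(1,\dots,1)^\top\in\R^n$. The matrix
$H={\rm Id}-n^{-1}\one\one^\top$ is the orthogonal projection onto the vectors
with sum zero, and $\tr H=n-1$. Put $A_x=-Ha^xH$ and $A_y=-Ha^yH$. Expanding the
two factors $H$ in $\tr(a^xHa^yH)$ gives $n^2$ times the right-hand side of
\eqref{eq:T}. Hence, with $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{eq:trace}
\Tn(x,y)=n^{-2}\tr(A_xA_y),\qquad \Tn(x,x)=n^{-2}\|A_x\|_F^2 .
\end{equation}

\smallskip\noindent
{\bf 1.} For $z\in\R^m$, rotation and scaling show that
\[
|z|^\beta=c\int_{\R^m}\big(1-\cos\langle s,z\rangle\big)\,|s|^{-m-\beta}\,ds
\]
with $c=c(m,\beta)>0$; the integral converges because $0<\beta<2$.
Consequently, for real $w_k$ with $\sum_kw_k=0$,
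\begin{equation}\label{eq:negtype}
-\sum_{k,l}w_kw_l\,|x_k-x_l|^\beta
=c\int_{\R^m}\Big|\sum_kw_k\,e^{i\langle s,x_k\rangle}\Big|^2\,
|s|^{-m-\beta}\,ds\ge0 .
\end{equation}
So $A_x$ and $A_y$ are positive semidefinite, and
$0\le\tr(A_xA_y)\le\|A_x\|_F\|A_y\|_F$.

\smallskip\noindent
{\bf 2.} Write $\mu_x=\E[|x_1-x_2|^\beta]$. Then
$\E[a^x]=\mu_x(\one\one^\top-{\rm Id})$, so $\E[A_x]=\mu_xH$, and similarly for
$y$. By independence, $\E[\tr(A_xA_y)]=\mu_x\mu_y\tr H=(n-1)\mu_x\mu_y$.

\smallskip\noindent
{\bf 3.} Let $w=\one_I/\#I-\one_J/\#J$. Then $Hw=w$, so
$w^\top A_xw=-w^\top a^xw$. This is twice the average of $a^x_{kl}$ over
$I\times J$, minus its averages over $I\times I$ and $J\times J$. Hence
\[
2(3r)^\beta-2(2r)^\beta\le w^\top A_xw\le\|A_x\|_F\,|w|^2
\le\frac{2\,\|A_x\|_F}{\#I\wedge\#J},
\]
and the claim follows from \eqref{eq:trace}.\qed

\section{Proof of Proposition~\ref{prop:cells}}\label{sec:proof2}

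We use the two classical limit theorems for iid elements $V_k$ of a separable
Hilbert space; see Bosq \cite[Chapters~1 and 2]{B}. If $\E[\|V_1\|]<\infty$,
then $n^{-1}\sum_{k\le n}V_k\to\E[V_1]$ a.s. If $\E[V_1]=0$ and
$\E[\|V_1\|^2]<\infty$, then $n^{-1/2}\sum_{k\le n}V_k$ converges in
distribution to a centered Gaussian element $\Gamma$ with the covariance
operator of $V_1$. The eigenvalues $\lambda_i\ge0$ of this operator sum to
$\E[\|V_1\|^2]$, and $\|\Gamma\|^2$ has the law of $\sum_i\lambda_i\zeta_i^2$.

\smallskip\noindent
{\bf Step 1.} {\em Approximation of the fields.} We claim that for
$Z\in\{X,Y\}$,
\begin{equation}\label{eq:approx}
\E[\|Z\|_2^\beta]<\infty,\qquad \E[\|Z^{(p)}-Z\|_2^\beta]\to0 .
\end{equation}
Under (C1), the map $\bfu\mapsto Z(\bfu)\in L^2(\P)$ is bounded and uniformly
continuous on the cube. Jensen's inequality on each non-empty cell gives
\[
\E[\|Z^{(p)}-Z\|_2^2]\le\sup_{|\bfs-\bfu|\le\delta_p}\E[(Z(\bfs)-Z(\bfu))^2]
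+v_p\sup_{\bfu}\E[Z^2(\bfu)]\to0,
\]
and \eqref{eq:approx} follows since $\beta<2$. Under (C2), the field
$W=Z/(1+S)$ is stochastically continuous with $|W(\bfu)|\le1$ a.s., so it
satisfies (C1). Hence $\|Z^{(p)}-Z\|_2=(1+S)\|W^{(p)}-W\|_2\stp0$. Both
$\|Z\|_2$ and $\|Z^{(p)}\|_2$ are at most $S$ a.s., and dominated convergence
proves \eqref{eq:approx}.

\smallskip\noindent
{\bf Step 2.} {\em A bilinear representation.} The kernel
$\|x\|_2^\beta+\|y\|_2^\beta-\|x-y\|_2^\beta$ on $L^2(B)$ is positive
semidefinite. To see this, adjoin to given points $x_k$ and weights $w_k$ the
point $0$ with weight $-\sum_kw_k$, and apply \eqref{eq:negtype} in their linear
span. Like every such kernel, it can be written as
$\langle\phi(x),\phi(y)\rangle$ for a map $\phi$ into a real Hilbert space $K$.
Then
\begin{equation}\label{eq:phi}
\phi(0)=0,\qquad\|\phi(x)-\phi(y)\|^2=2\,\|x-y\|_2^\beta .
\end{equation}
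In particular $\phi$ is continuous, and we may take $K$ separable.

For samples $(\xi_k)$, $(\eta_k)$ in $K$ with averages $\bar\xi,\bar\eta$,
define the bilinear expression
\[
C_n(\xi,\eta)=\frac1n\sum_{k=1}^n(\xi_k-\bar\xi)\otimes(\eta_k-\bar\eta)
\]
in the Hilbert tensor product $K\otimes K$. Let $G_\xi$ be the Gram matrix of
the vectors $\xi_k-\bar\xi$, that is,
$G_\xi=H(\langle\xi_k,\xi_l\rangle)_{k,l}H$. Then
$\|C_n(\xi,\eta)\|^2=n^{-2}\tr(G_\xi G_\eta)$. Since $H\one=0$, the choice
$\xi_k=\phi(x_k)$ gives $G_\xi=A_x$. Thus, by the algebraic identity
\eqref{eq:trace},
\begin{equation}\label{eq:rep}
\Tn(x,y)=\|C_n(\phi(x),\phi(y))\|^2 .
\end{equation}

Now let each of $(\xi_k)$, $(\eta_k)$ be an iid square-integrable sample, and
write $\sigma^2(\xi)=\E[\|\xi_1-\E[\xi_1]\|^2]$. Subtracting $\E[\xi_1]$ from all
$\xi_k$ does not change $G_\xi$, so $\E[G_\xi]=\sigma^2(\xi)H$. We obtain
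\begin{align}
n\,\E[\|C_n(\xi,\eta)\|^2]&\le\sigma^2(\xi)\,\sigma^2(\eta)
&&\text{if the two samples are independent},\label{eq:indep}\\
\E[\|C_n(\xi,\eta)\|]&\le\sigma(\xi)\,\sigma(\eta)
&&\text{in general}.\label{eq:general}
\end{align}
The first bound is the computation in part 2 of Section~\ref{sec:proof1}. The
second follows from
$\|C_n(\xi,\eta)\|\le n^{-1}(\tr G_\xi)^{1/2}(\tr G_\eta)^{1/2}$ and the
Cauchy--Schwarz inequality.

\smallskip\noindent
{\bf Step 3.} {\em The discretization error.} Put
\[
\xi_k=\phi(X_k),\quad\xi_k'=\phi(X_k^{(p)}),\quad
\eta_k=\phi(Y_k),\quad\eta_k'=\phi(Y_k^{(p)}).
\]
By \eqref{eq:approx} and \eqref{eq:phi}, these elements are square integrable,
$\sigma(\xi'-\xi)\to0$ and $\sigma(\eta'-\eta)\to0$. Hence $\sigma(\xi')$ and
$\sigma(\eta')$ stay bounded. Bilinearity gives
\[
C_n(\xi',\eta')-C_n(\xi,\eta)=C_n(\xi'-\xi,\eta')+C_n(\xi,\eta'-\eta).
\]
In both terms on the right, the first argument is an iid sample built from
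$(X_k)$ and the second is an iid sample built from $(Y_k)$. So \eqref{eq:indep}
applies, and
\begin{equation}\label{eq:err1}
\big(n\,\E[\|C_n(\xi',\eta')-C_n(\xi,\eta)\|^2]\big)^{1/2}
\le\sigma(\xi'-\xi)\sigma(\eta')+\sigma(\xi)\sigma(\eta'-\eta)\to0 .
\end{equation}
The same decomposition and \eqref{eq:general} give
\begin{equation}\label{eq:err2}
\E[\|C_n(\xi',\xi')-C_n(\xi,\xi)\|]
\le\sigma(\xi'-\xi)\big(\sigma(\xi')+\sigma(\xi)\big)\to0 .
\end{equation}

\smallskip\noindent
{\bf Step 4.} {\em The limits.} Center $\xi_k$ and $\eta_k$ at their
expectations, which does not change $C_n$. By \eqref{eq:phi},
$\sigma^2(\xi)=\frac12\E[\|\xi_1-\xi_2\|^2]=\E[\|X_1-X_2\|_2^\beta]>0$, and
similarly for $\eta$. We have
\[
\sqrt n\,C_n(\xi,\eta)=\frac1{\sqrt n}\sum_{k=1}^n\xi_k\otimes\eta_k
-\sqrt n\,\bar\xi\otimes\bar\eta .
\]
By independence, the iid elements $\xi_k\otimes\eta_k$ are centered with mean
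squared norm $\sigma^2(\xi)\sigma^2(\eta)$, while the last term has mean squared
norm $\sigma^2(\xi)\sigma^2(\eta)/n$. The central limit theorem and
\eqref{eq:err1} yield $\sqrt n\,C_n(\xi',\eta')\std\Gamma$. Taking squared norms
and using \eqref{eq:rep} proves part 1.

Finally, the strong law gives
\[
C_n(\xi,\xi)=\frac1n\sum_{k=1}^n\xi_k\otimes\xi_k-\bar\xi\otimes\bar\xi
\to\Sigma:=\E[\xi_1\otimes\xi_1]\qquad\text{a.s.}
\]
Here $\Sigma\ne0$, because
$\sum_j\langle\Sigma,e_j\otimes e_j\rangle=\sigma^2(\xi)>0$ for an orthonormal
basis $(e_j)$ of $K$. By \eqref{eq:err2} and \eqref{eq:rep},
$\Tn(X^{(p)},X^{(p)})\stp\tau_X:=\|\Sigma\|^2>0$. The same argument applies to
$Y$, and part 2 follows.\qed

\end{document}
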